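\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}

\begin{document}

\title{\textbf{Quantum-to-classical rate distortion coding\\ with bounded quantum memory}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much quantum memory a sender needs in order to approach the
quantum-to-classical rate distortion function. Alice receives copies of a
finite-dimensional source one at a time. She can keep $q$ qubits coherent for
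as long as she likes, and her classical memory is unlimited. For a finite
reconstruction alphabet and a distortion strictly between the extreme values,
we show that her excess rate is $O(q^{-2/3})$. Under a linear independence
condition on the optimal measurement, either she needs no quantum memory at
all, or her excess rate is $\Omega((\ln q)/q)$. Both orders occur. For a source
of pure states with linearly independent projectors, at small infidelity, the
excess rate is zero if the states are orthogonal, of order $(\ln q)/q$ if they
are eigenvectors of the source density operator but not all orthogonal, and of
order $q^{-2/3}$ otherwise. For the qubit example of Datta, Hsieh, Wilde and
Winter, it is of order $q^{-2/3}$ at every interior distortion.
\end{abstract}

\section{Introduction}

Rate distortion theory describes how far a source can be compressed when its
reconstruction is allowed to be imperfect. Shannon solved the problem for
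memoryless classical sources \cite{Shannon}, and Barnum \cite{Barnum} posed it
for the quantum sources of Schumacher \cite{Schumacher}. Datta, Hsieh, Wilde
and Winter \cite{DHWW} treated the case in which the source is quantum and the
reconstruction is classical. A sender, Alice, measures many copies of a state
$\rho$ and sends a message to Bob, whose output is scored by a distortion
observable. They proved that the least rate $R^{qc}(D)$ at distortion $D$ is a
single-letter minimum of a quantum mutual information.

Their code is built from Winter's measurement compression theorem
\cite{Winter}, and it measures all the copies jointly. Alice must therefore
store the entire output of the source coherently. Ref.~\cite{DHWW} concludes
that collective measurements are needed in general, and gives an example in
which they outperform measurements in the eigenbasis of $\rho$. That comparison
leaves open whether other single-copy measurements would do, or whether a few
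qubits of storage would.

In this paper, we give Alice a register of $q$ qubits. She may let it interact
in any way with each copy as it arrives, and she never has to reset it. Her
classical memory, her computation and the block length are unrestricted. We
study the excess $\delta_q(D)$ of her best rate over $R^{qc}(D)$, for $D$
strictly between the least possible distortion and the distortion at zero rate.

We find that $\delta_q(D)=O(q^{-2/3})$ always. If the optimal measurement
leaves the reference system in mutually commuting states, then $q=0$ suffices.
If it does not, and a linear independence condition holds, then
$\delta_q(D)=\Omega((\ln q)/q)$, so no finite memory is enough. Neither bound
can be improved in general. Consider a source $\rho=\sum_a p_a\phi_a$ that
emits pure states whose projectors $\phi_a$ are linearly independent, with the
infidelity $I-\phi_a$ as the distortion. For each sufficiently small $D>0$, the
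number of qubits needed to come within $\delta$ of $R^{qc}(D)$ is as follows.
\begin{center}
\begin{tabular}{l|c}
The states $\phi_a$ are & Qubits needed as $\delta\to0$\\ \hline
mutually orthogonal & $0$\\
eigenvectors of $\rho$, not mutually orthogonal & $\Theta(\delta^{-1}\ln\delta^{-1})$\\
not all eigenvectors of $\rho$ & $\Theta(\delta^{-3/2})$
\end{tabular}
\end{center}
For a qubit source with two reconstruction letters, we settle every distortion
observable and every interior distortion: the answer is either $0$ or
$\Theta(\delta^{-3/2})$. The example of Ref.~\cite{DHWW} is of the second kind.

Most of the work is in the converses. A persistent memory can entangle the
measurement across arbitrarily many copies, so bounds for a fixed block length
do not apply. Discarding the memory after each block does not help either,
because it costs order $q$ per block, while the effects to be detected have
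sizes $\ln q$ and $q^{1/3}$. We argue instead as follows. If the memory is
small, the no-broadcasting theorem forces a few randomly chosen letters of
Bob's output to be partly predictable from the reference systems of the
\emph{other} copies. We then show, in two different ways, that a nearly optimal
code cannot have this property.

Later work has given one-shot \cite{DRRW}, distributed \cite{AHP} and
global-error \cite{ASP} versions of lossy quantum source coding, all with
unrestricted encoders. The closest question that we know is that of Chung, Guha
and Zheng \cite{CGZ}, who gave achievable rates for a pure-state channel when
the receiver measures a bounded number of outputs jointly and has free classical
processing. Our memory model is the one used in quantum learning theory
\cite{CCHL,TS}. The order $(\ln q)/q$ resembles the redundancy of classical
lossy codes of length $q$ \cite{ZYW}, although a classical source has no excess
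rate in our model. We know of no earlier bound that separates bounded-memory
encoders from $R^{qc}(D)$. In the other direction, the overhead in
Ref.~\cite{Winter} leads at best to an excess of order $q^{-1/2}$.

Section~\ref{sec-def} collects the prerequisites, and Section~\ref{sec-obs}
describes the optimal measurements. Section~\ref{sec-mem} defines the task and
proves the general bounds. Section~\ref{sec-coh} proves the stronger converse.
The main results are Theorem~\ref{thm-main}, Theorem~\ref{thm-coh} and
Corollary~\ref{cor-tri}.

\section{Notations and definitions}\label{sec-def}

All systems are finite-dimensional, all alphabets are finite, and rates are in
nats. Logarithms and inverses are taken on the support of an operator and are
zero on its kernel. We write $H$ and $I$ for von Neumann entropies and mutual
informations, and $D(\omega\|V)=\Tr\omega(\ln\omega-\ln V)$ even if $V$ is not
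normalized. The positive constants $c,C$ may change from line to line. They
depend only on the source, the distortion observable and $D$.

We use strong subadditivity, data processing, the gentle measurement lemma, and
the inequalities of Pinsker, Fano and Alicki--Fannes \cite{Wilde}. We also use
the uncertainty relation
\begin{equation}\label{robertson}
|\Tr\omega[\Gamma,O]|\le 2(\Tr\omega\Gamma^2)^{1/2}(\Tr\omega O^2)^{1/2}
\end{equation}
for Hermitian $\Gamma$ and $O$, and the following results.

\begin{lemma}[Recovery \cite{FR}]\label{lem-fr}
For every state $\omega_{XRE}$ there is a channel $\mathcal{A}^{R\to RE}$ with
$\|\omega_{XRE}-\mathcal{A}(\omega_{XR})\|_1\le2\sqrt{I(X;E|R)_\omega}$.
\end{lemma}

\begin{lemma}[No broadcasting \cite{BCFJS}]\label{lem-nb}
If one channel $R\to RR'$ maps each state $\tau_a$ of a family to a state whose
two marginals both equal $\tau_a$, then the $\tau_a$ commute.
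\end{lemma}

\begin{lemma}[Matrix Bernstein inequality \cite{Tropp}]\label{lem-bern}
Let $A_1,\dots,A_r$ be i.i.d.\ random $s\times s$ matrices with
$0\le A_j\le bI$ and $\E A_j\le I$. For $0<\varepsilon\le1$, the probability
that $\|\frac1r\sum_jA_j-\E A_1\|>\varepsilon$ is at most
$2s\,e^{-r\varepsilon^2/(3b)}$.
\end{lemma}

\begin{lemma}\label{lem-var}
Let $\omega$ be a state with $\omega\le bV$ and $\Tr V\le b'$, where one of
$b,b'$ equals $1$ and the other equals $\beta\ge1$. Then, for an absolute
constant $C$,
\[
\Tr\omega(\ln\omega-\ln V)^2\le
C\min\Big\{(1+\ln\beta)^2,\ \sqrt{\beta\,|D(\omega\|V)|}\Big\}.
\]
\end{lemma}

\begin{proof}
We use the distribution of Nussbaum and Szko{\l}a \cite{NS}. Diagonalize
$\omega=\sum_k\omega_k\proj{f_k}$ and $V=\sum_lV_l\proj{g_l}$, and let
$\xi=\ln(\omega_k/V_l)$ with probability $\omega_k|\langle f_k|g_l\rangle|^2$.
The quantity to be bounded is $\E\xi^2$. We have $\E\xi=D(\omega\|V)$,
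$\E e^{\xi}=\Tr\omega^2V^{-1}\le b$ and $\E e^{-\xi}\le b'$. Hence one of
$\zeta=\pm\xi$ satisfies $\E e^{-\zeta}\le1$ and $\E e^\zeta\le\beta$, and then
$\E\zeta=|D(\omega\|V)|$ by Jensen's inequality. The first bound follows from
$\Pr\{|\zeta|>t\}\le2\beta e^{-t}$. The second follows from the Cauchy--Schwarz
inequality and the pointwise bound
$\zeta^4\le C(\zeta+e^{-\zeta}-1)(e^\zeta+e^{-\zeta})$.
\end{proof}

\section{Distortion observables and optimal measurements}\label{sec-obs}

Let the source $\rho$ have full rank on a system $A$ of dimension $d_A$. We
identify the purifying reference $R$ with $A$ through the Schmidt bases, so
that $R$ also has the state $\rho$. A distortion observable has the form
$\sum_{a\in\cX}\proj{a}_X\otimes\Delta_a$, with $\Delta_a\ge0$ acting on $R$. A
POVM $\{\Lambda_a\}$ on $A$ produces the state
\[
\sigma_{XR}=\sum_ap_a\proj a\otimes\sigma_a,\qquad
p_a\sigma_a=\sqrt\rho\,\Lambda_a^T\sqrt\rho .
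\]
Every decomposition of $\rho$ into positive operators arises in this way. The
formula of Ref.~\cite{DHWW} therefore reads
\begin{equation}\label{rqc}
R^{qc}(D)=\min\Big\{I(X;R)_\sigma:\ \sum_ap_a\sigma_a=\rho,\
\sum_ap_a\Tr\sigma_a\Delta_a\le D\Big\}.
\end{equation}
We call a minimizer an \emph{optimal ensemble}. Its states are the $\sigma_a$
with $p_a>0$. Let $D_{\min}$ be the least feasible distortion, and let
$D_{\max}=\min_a\Tr\rho\Delta_a$ be the least distortion at zero rate.
Throughout, $D_{\min}<D<D_{\max}$. Convex duality gives the usual Gibbs form of
the minimizers.

\begin{lemma}\label{lem-gibbs}
There are $\lambda>0$ and a Hermitian $G$ such that the operators
$\tau_a=\exp(G-\lambda\Delta_a)$ satisfy $\Tr\tau_a\le1$,
\begin{equation}\label{dual}
R^{qc}(D)+\lambda D=H(\rho)+\Tr\rho G,
\end{equation}
and every optimal ensemble has $\sigma_a=\tau_a$ whenever $p_a>0$.
\end{lemma}

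\begin{proof}
Let $-\lambda<0$ be the slope of a supporting line of the convex function
$R^{qc}$ at $D$. For $V\ge0$, let $g(V)$ be the minimum of
$\sum_ap_a[\lambda\Tr\sigma_a\Delta_a-H(\sigma_a)]$ over weights $p_a\ge0$ and
states $\sigma_a$ with $\sum_ap_a\sigma_a=V$. Then
$g(\rho)=R^{qc}(D)+\lambda D-H(\rho)$, and every optimal ensemble attains this
minimum. The function $g$ is convex and positively homogeneous, and $\rho>0$.
So there is a $G$ with $g(V)\ge\Tr GV$ for all $V\ge0$, with equality at $\rho$.
The inequality gives $D(\sigma\|\tau_a)\ge0$ for every state $\sigma$, that is,
$\Tr\tau_a\le1$. The equality gives (\ref{dual}), and it gives
$\sum_ap_aD(\sigma_a\|\tau_a)=0$ for every optimal ensemble.
\end{proof}

Call a letter \emph{active} if $\Tr\tau_a=1$. We say that $D$ is
\emph{regular} if, for some such $\lambda$ and $G$, the active $\tau_a$ are
linearly independent. The optimal ensemble is then unique. Regularity holds, for
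instance, if some optimal POVM has linearly independent elements. We say that
$D$ is \emph{classical} if the states of some optimal ensemble commute with one
another. For a string $x$, we write $\tau_x=\bigotimes_i\tau_{x_i}$ and
$p(x)=\prod_ip_{x_i}$.

\section{Rate-distortion coding with bounded quantum memory}\label{sec-mem}

Alice holds a register $Q$ of $q$ qubits, initially in a fixed pure state. At
time $t=1,\dots,n$ she receives $A_t$ and applies an instrument $QA_t\to Q$ with
classical outcome $Y_t$. The instrument is arbitrary and may depend on
$Y^{t-1}$. Any final measurement of $Q$ is part of the last instrument. She then
sends a message $M\in\cM$, which is a possibly random function of $Y^n$, and Bob
outputs a function $X^n$ of $M$.

Let $\omega$ be the final state of $Y^nMX^nR^n$. Let $d_i$ be the expectation of
the distortion observable in $\omega_{X_iR_i}$, and put
$\bar d=\frac1n\sum_id_i$. We define $R^{qc}_q(D)$ as the infimum of
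$\limsup\frac1n\ln|\cM|$ over sequences of such codes with
$\limsup\bar d\le D$, and we set
\[
\delta_q(D)\equiv R_q^{qc}(D)-R^{qc}(D).
\]

\begin{theorem}\label{thm-main}
Let $D_{\min}<D<D_{\max}$. The following bounds hold for all $q\ge2$.
\begin{enumerate}
\item[(a)] We have $\delta_q(D)\le Cq^{-2/3}$. If the states of some optimal
ensemble commute with $\rho$, then $\delta_q(D)\le C(\ln q)/q$. If $D$ is
classical, then $\delta_0(D)=0$.
\item[(b)] If $D$ is regular and not classical, then
$\delta_q(D)\ge c(\ln q)/q$.
\end{enumerate}
\end{theorem}

The function $\delta_q(D)$ is non-increasing in $q$ and is at most $\ln|\cX|$.
So here and in Section~\ref{sec-coh} it suffices to treat large $q$.

\subsection{Achievability}

\begin{proof}[Proof of Theorem~\ref{thm-main}(a)]
Fix an optimal ensemble $\{p_a,\tau_a\}$ and omit the letters with $p_a=0$.
Suppose first that the $\tau_a$ commute. Alice measures each copy so as to
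project its reference onto their common eigenbasis, with outcome $Z$. She then
applies Shannon's theorem with the distortion measure
$\langle z|\Delta_a|z\rangle$. This achieves the rate $I(X;Z)=I(X;R)_\sigma$
without quantum memory.

In general, Alice stores blocks of $k=\lfloor q/\lceil\log_2d_A\rceil\rfloor$
copies. We construct a measurement on a block whose outcome has small entropy.
We use Winter's operator sampling \cite{Winter}, with a codebook size that
depends on an unsharp reading of $N=\ln\rho^{\otimes k}$. Blurring a length
measurement to limit its disturbance is an idea of Hayashi and Matsumoto
\cite{HM}.

Let $f(v)=\cos(\pi v/2)$ for $|v|\le1$, and $f(v)=0$ otherwise. Fix a width
$1\le w\le k^{1/3}$, and put $W_t=f(N/w-t)$ for $t\in\mathbb Z$. Then
$\sum_tW_t^2=I$, and $w(t-1)\le N\le w(t+1)$ on the range of $W_t$. For
$x\in\cX^k$ and $l\in\mathbb Z$, let $\tau_{x,l}$ be the part of $\tau_x$ with
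eigenvalues in $(e^{l-1},e^l]$. The operators $V_{xlt}=W_t\tau_{x,l}W_t$ satisfy
\begin{equation}\label{pieces}
\sum_{x,l,t}p(x)V_{xlt}=\rho^{\otimes k},\qquad
V_{xlt}\le e^lW_t^2\le b_{lt}\,\rho^{\otimes k},\qquad b_{lt}\equiv e^{l-w(t-1)}.
\end{equation}
Only $O(k^2)$ pairs $(l,t)$ occur, and each has $|\ln b_{lt}|=O(k)$.

Let $P(l,t)=\sum_xp(x)\Tr V_{xlt}$. Under $P$, the mean of $l$ is at most
$1-kH(R|X)_\sigma$, and the mean of $w(t+1)$ is at least $-kH(\rho)$. Also
$P(l,t)\le b_{lt}$, so the mean of $1/b_{lt}$ is $O(k^2)$. Writing
$\ln(1+b)=\ln b+\ln(1+1/b)$ and using Jensen's inequality, we get
\begin{equation}\label{meanlog}
\sum_{l,t}P(l,t)\ln(1+b_{lt})\le kR^{qc}(D)+2w+O(\ln k).
\end{equation}

Next we bound the distortion of the decomposition (\ref{pieces}). The map
$O\mapsto\sum_tW_tOW_t$ multiplies a matrix element between the eigenvalues
$\nu,\nu'$ of $N$ by
\[
1-\tfrac12\sum_t\big[f(\nu/w-t)-f(\nu'/w-t)\big]^2=1-O\big((\nu-\nu')^2/w^2\big).
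\]
A matrix unit on one copy, in the eigenbasis of $\rho$, has at most one non-zero
entry in each row and column, and it connects only eigenvalues with
$|\nu-\nu'|\le C$. The map therefore changes it by $O(w^{-2})$ in operator
norm, and the same holds for $\Delta_a$ on any one copy. The distortion per copy
is thus at most $D+\eta$, with $\eta=O(w^{-2})$. If the $\tau_a$ commute with
$\rho$, then $\sum_tW_t\tau_xW_t=\tau_x$ and we may take $\eta=0$.

For each $(l,t)$, draw $r_{lt}=\lceil k^8b_{lt}\rceil$ independent strings
$x(j)$ from $p$. Give the operator $\hat V_{ltj}=V_{x(j)lt}/r_{lt}$ the
reconstruction $x(j)$. Conjugate by $(\rho^{\otimes k})^{-1/2}$ and apply
Lemma~\ref{lem-bern} with $\varepsilon=k^{-3}$. Except with probability
$O(k^2)d_A^ke^{-k^2/3}$, we have
\[
\sum_j\hat V_{ltj}\le\sum_xp(x)V_{xlt}+k^{-3}\rho^{\otimes k}
\qquad\text{for all }(l,t).
\]
The distortion of the sampled operators is non-negative and has mean at most
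$D+\eta$. So some sample satisfies these inequalities and has distortion at most
$D+\eta+O(1/k)$. Its operators sum to at most $(1+C/k)\rho^{\otimes k}$. Divide
them by $1+C/k$, and add the remainder, which has trace $O(1/k)$, as one more
outcome. The result is a decomposition of $\rho^{\otimes k}$, hence a POVM. Its
distortion is at most $D+\eta+O(1/k)$. By (\ref{meanlog}), its outcome has
entropy at most
\[
O(\ln k)+\sum_{l,t}\big(P(l,t)+k^{-3}\big)\ln r_{lt}\le kR^{qc}(D)+2w+O(\ln k).
\]

Alice applies this POVM to successive blocks and compresses the i.i.d.\ outcomes
to their entropy. On a fraction $O(\eta+1/k)$ of the copies she instead uses a
single-copy POVM of distortion $D_{\min}$, which brings the overall distortion
down to $D$. Thus $\delta_q(D)=O\big((w+\ln k)/k+\eta\big)$. Take $w=k^{1/3}$ in
general, and $w=1$ in the commuting case.
\end{proof}

\subsection{Converse}

We first divide the excess rate of a code among short stretches of the source.
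Put
\[
e_i=\lambda d_i-\Tr\rho G=-\Tr\Big\{\omega_{X_iR_i}\sum_a\proj a\otimes\ln\tau_a\Big\}.
\]
By (\ref{dual}), the total excess of the code is
\[
\mathcal{E}\equiv\ln|\cM|+n\lambda\bar d-n\big(R^{qc}(D)+\lambda D\big)
=\ln|\cM|+\sum_ie_i-nH(\rho).
\]
Since $\ln|\cM|\ge\sum_iI(X_i;R_i)$, we have
$\mathcal E\ge\sum_i[e_i-H(R_i|X_i)]\ge\sum_i\E[-\ln\Tr\tau_{X_i}]$. The expected
number of inactive letters is therefore at most $C\mathcal E$. If Bob replaces
them by a fixed active letter, then $n\bar d$ and $\mathcal E$ grow by at most
$C\mathcal E$. So there are codes of arbitrarily large length $n$ that use only
active letters and satisfy
\begin{equation}\label{goodcodes}
\mathcal E/n\le C\delta_q(D)+o(1),\qquad \bar d\le D+C\delta_q(D)+o(1).
\end{equation}
From now on, all letters are active. We also refine Alice's outcomes so that each
has a single Kraus operator. Given $Y^t$, the state of $R^tQ$ is then pure, and
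so $H(R^t|Y^t)\le q$.

Cut the copies into consecutive \emph{windows} of length $L$. For the window
that starts after time $t$, let $F=Y^tR^t$ be its past, restricted to the support
of $\omega_F$. Number its copies $1,\dots,L$, and let $\bR$ and $\bY$ denote its
references and its outcomes. For a subset $S$ of the window, $S^c$ is the
complement within the window. Define the \emph{cost} of the window as
$K=K_1+K_2$, where
\[
K_1=I(M;\bY|F\bR),\qquad
K_2=\sum_{i=1}^Le_i-H(\bR|MF)=D(\omega_{MF\bR}\|\Omega).
\]
Here $\Omega$ is obtained from $\omega_{MF}$ by preparing
$\tau_{X_1}\otimes\dots\otimes\tau_{X_L}$ on $\bR$. At time $t$ Alice has not
touched the window, so
\begin{equation}\label{indep}
\omega_{F\bR}=\omega_F\otimes\rho^{\otimes L}.
\end{equation}
It follows that $I(M;F\bR\bY)-I(M;F)=K+LH(\rho)-\sum_ie_i$. The left side
telescopes over the windows, including a shorter last one, to at most
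$\ln|\cM|$. Hence the costs sum to at most $\mathcal E$. By (\ref{goodcodes}), we
obtain the following rule:
\begin{equation}\label{rule}
\text{if, for large $n$, at least half of the windows have $K\ge K_0$, then }
\delta_q(D)\ge cK_0/L .
\end{equation}
We shall use it only with $K_0\le L^{1/3}$. We may therefore assume in all that
follows that $K\le L^{1/3}$.

We record three facts about a window. Put $E_i=\bY FR_1\cdots R_{i-1}$. The
memory bound enters only through the first:
\begin{equation}\label{memory}
\sum_iI(X_i;R_i|E_i)\le I(M;\bR|\bY F)\le H(R^{t+L}|Y^{t+L})\le q .
\end{equation}
Second, for every subset $S$,
\begin{equation}\label{record}
H(X_S|F\bR)\le K_1+H(X_S|F\bR\bY)\le K_1+\sum_{i\in S}H(X_i|R_iE_i).
\end{equation}
Third, for every ordering $i_1,\dots,i_L$ of the window, the chain rule gives
\begin{equation}\label{chain}
K_2=\sum_{j=1}^L\kappa_j,\qquad
\kappa_j\equiv e_{i_j}-H(R_{i_j}|MFR_{i_{j+1}}\cdots R_{i_L})
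\ge e_{i_j}-H(R_{i_j}|X_{i_j})\ge0 .
\end{equation}

Suppose now that $D$ is regular, and let $\sigma_{XR}$ be the optimal state. The
quantity $e_i-H(R_i|X_i)$ is the relative entropy between $\omega_{X_iR_i}$ and
$\sum_a\Pr\{X_i=a\}\proj a\otimes\tau_a$. Apply Pinsker's inequality to these
states and to their marginals on $R_i$. Since $\omega_{R_i}=\sum_ap_a\tau_a$ and
the $\tau_a$ are linearly independent, we obtain
\begin{equation}\label{close}
\frac1L\sum_i\|\omega_{X_iR_i}-\sigma_{XR}\|_1\le C\sqrt{K/L}.
\end{equation}

The next lemma says that a small memory makes Bob's letters partly predictable
from the other references. Its single-copy step is a form of the no-local-broadcasting
principle \cite{PHH}.

\begin{lemma}\label{lem-leak}
Let $D$ be regular and not classical. There is a $\gamma>0$ such that, if
$L\ge q/\gamma$ is large and $S$ is a uniformly random subset of size $m$, then
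\[
\E_S\Big[\sum_{i\in S}H(X_i)-H(X_S|FR_{S^c})\Big]\ge\gamma m-K .
\]
\end{lemma}

\begin{proof}
There is a $\gamma>0$ such that every state $\chi_{XRE}$, with $E$ of any
dimension, satisfies
\[
\|\chi_{XR}-\sigma_{XR}\|_1+I(X;E|R)_\chi+I(X;R|E)_\chi\ge3\gamma .
\]
Indeed, suppose that the left side tends to zero along a sequence of states.
Lemma~\ref{lem-fr} gives a channel $R\to RE$ that approximately maps $\chi_{XR}$
to $\chi_{XRE}$. It also gives a channel $E\to R'$ that approximately maps
$\chi_{XE}$ to $\chi_{XR'}$. Their compositions are channels $R\to RR'$ between
fixed systems. A limit point broadcasts every $\tau_a$ with $p_a>0$, which
contradicts Lemma~\ref{lem-nb}.

By (\ref{memory}) and (\ref{close}), it follows that
$\frac1L\sum_iI(X_i;E_i|R_i)\ge\gamma$ for large $L$. Placing $S$ first in
(\ref{chain}) gives
$H(R_S|X_SFR_{S^c})\ge\sum_{i\in S}e_i-K_2\ge\sum_{i\in S}H(R_i|X_i)-K_2$. Using
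(\ref{indep}) and then (\ref{record}), we find
\begin{align*}
H(X_S|FR_{S^c})&=H(X_S|F\bR)+mH(\rho)-H(R_S|X_SFR_{S^c})\\
&\le K+\sum_{i\in S}\big[H(X_i|R_iE_i)+I(X_i;R_i)\big]\\
&=K+\sum_{i\in S}\big[H(X_i)-I(X_i;E_i|R_i)\big].
\end{align*}
Now average over $S$.
\end{proof}

The following lemma goes the other way: for sets of logarithmic size, any such
predictability must be paid for by the cost. Put $\tilde p_a=p_a$ if $p_a>0$, and
$\tilde p_a=1$ otherwise.

\begin{lemma}\label{lem-hide}
Let $D$ be regular, and let $S$ be a uniformly random subset of size $m\ge1$. Then
\[
\E_SH(X_S|FR_{S^c})\ge\frac mL\sum_i\E[-\ln\tilde p_{X_i}]-K-\ln2-C^mL^{-1/4}.
\]
\end{lemma}

\begin{proof}
On $X_1\cdots X_LF\bR$, consider
$\Omega'=\frac12\Omega+\frac12\omega_F\otimes\sigma_{XR}^{\otimes L}$. By operator
monotonicity of the logarithm, $D(\omega\|\Omega')\le K+\ln2$ on these systems. Put
$\pi=\omega_{F\bR}$ and $\theta=\Omega'_{F\bR}$. Then $\theta\ge\pi/2$, and
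$\theta=\sum_x\xi_x\otimes\tau_x$ for some operators $\xi_x\ge0$ on $F$.

For $V>0$, let $T_V(O)=\int_0^\infty(V+s)^{-1}O(V+s)^{-1}ds$ be the derivative of
the logarithm at $V$. This map is positive and self-adjoint, and $T_V(V)=I$.
Operator concavity gives $\ln U\le\ln V+T_V(U-V)$. Apply this to a multiple of $U$
and optimize the multiple. For every state $\chi$ supported within the support of
$U$, the result is
\begin{equation}\label{tangent}
\Tr\chi\ln U\le\Tr\chi\ln V+\ln\Tr\chi\,T_V(U).
\end{equation}

\emph{Step 1: discarding $R_S$ hardly changes $D(\pi\|\theta)$.} Let $\tau_x^S$ be
$\tau_x$ with the factors in $S$ replaced by $\rho$, and let $S'$ be an independent
copy of $S$. By the Cauchy--Schwarz inequality,
\[
\|\E_S\tau_x^S-\tau_x\|_1^2\le\E_{S,S'}\Tr\tau_x^S\tau_x^{-1}\tau_x^{S'}-1
=\E_{S,S'}\prod_{i\in S\cap S'}\Tr\rho^2\tau_{x_i}^{-1}-1\le\frac{C^mm^2}{L}.
\]
Put $B=FR_{S^c}$. Then $\rho^{\otimes S}\otimes\theta_B=\sum_x\xi_x\otimes\tau^S_x$.
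Since $0\le T_\theta(\pi)\le2I$, we get
\begin{align}
\E_S\big[D(\pi\|\theta)-D(\pi_B\|\theta_B)\big]
&=\E_S\Tr\pi\big[\ln(\rho^{\otimes S}\otimes\theta_B)-\ln\theta\big]\nonumber\\
&\le\Tr\Big\{T_\theta(\pi)\big(\E_S\,\rho^{\otimes S}\otimes\theta_B-\theta\big)\Big\}
\le C^mL^{-1/2}.\label{loss}
\end{align}

\emph{Step 2: reduction to probability distributions.} Fix $S$, and write
\[
\Omega'_{X_SR_SB}=\sum_u\proj u\otimes\tau_u\otimes\theta^u,\qquad
\omega_{X_SB}=\sum_uP(u)\proj u\otimes\omega^u .
\]
Then $\sum_u\theta^u=\theta_B$ and $\sum_uP(u)\omega^u=\pi_B$. For each $u$, the
numbers $\mu_u(u')=\Tr\omega^uT_{\theta_B}(\theta^{u'})$ form a probability
distribution on strings $u'$.

Fix an informationally complete POVM on one reference system, and let $\{N_v\}$ be
its tensor power on $R_S$. Let $r$ and $r_u$ be its outcome distributions in the
states $\rho^{\otimes S}$ and $\sum_{u'}\mu_u(u')\tau_{u'}$. Put
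$U_v=\sum_{u'}\Tr(N_v\tau_{u'})\,\theta^{u'}$. Data processing, followed by
(\ref{tangent}) with $\chi=\omega^u$, $U=U_v$ and $V=\theta_B$, gives
\[
D(\pi\|\theta)\ge\sum_vr(v)\Tr\pi_B\big[\ln(r(v)\pi_B)-\ln U_v\big]
\ge D(\pi_B\|\theta_B)+\sum_uP(u)D(r\|r_u).
\]
By regularity, the single-copy linear map from weights on the $\tau_a$ to outcome
probabilities is injective. Its $m$-th tensor power has a left inverse of norm at
most $C^m$, and it sends $\mu_u$ to $r_u$ and $p^{\otimes m}$ to $r$. Put
$\varepsilon_u=\|\mu_u-p^{\otimes m}\|_1$. Pinsker's inequality and (\ref{loss})
yield
\begin{equation}\label{eps}
\E_S\sum_uP(u)\varepsilon_u\le C^mL^{-1/4}.
\end{equation}

\emph{Step 3: the entropy bound.} Use (\ref{tangent}) again, now with $U=\theta^u$.
Since $-\Tr\pi_B\ln\theta_B\ge H(B)_\omega$,
\[
K+\ln2\ge-H(X_SB)_\omega-\sum_uP(u)\Tr\omega^u\ln\theta^u
\ge-H(X_S|B)_\omega-\sum_uP(u)\ln\mu_u(u).
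\]
Finally, $\mu_u(u)\le p(u)+\varepsilon_u$ implies
$\ln\mu_u(u)\le\sum_{i\in S}\ln\tilde p_{u_i}+C^m\varepsilon_u$. Average over $S$
and use (\ref{eps}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}(b)]
Take $L=\lceil q/\gamma\rceil$ and $m=\lfloor c\ln L\rfloor$, with $c$ so small that
$C^mL^{-1/4}\to0$. By (\ref{close}), the average over $i$ of
$H(X_i)+\E\ln\tilde p_{X_i}$ tends to zero as $L\to\infty$. Lemmas~\ref{lem-leak}
and~\ref{lem-hide} therefore give $\gamma m-K\le K+o(m)$. So every window has
$K\ge c\ln L$, and (\ref{rule}) completes the proof.
\end{proof}

Common randomness does not affect this converse or the ones below. One appends it
both to $M$ and to Alice's initial record, and the telescoping sum is still at most
$\ln|\cM|$.

\medskip\noindent\textbf{Example:} Let $\rho=I/2$, and let $\Delta_a=I-\phi_a$ for
three pure states equally spaced on a great circle of the Bloch sphere. Let
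$0<D<1/2$, and let $h$ be the binary entropy. Since
$H(\sigma_a)\le h(\Tr\sigma_a\Delta_a)$, every feasible ensemble has
$I(X;R)\ge\ln2-h(D)$. The uniform ensemble of the states
$(1-D)\phi_a+D(I-\phi_a)$ attains this bound. These states are linearly
independent, and they commute with $\rho$ but not with one another. Hence
$\delta_q(D)=\Theta((\ln q)/q)$.

\section{Measurements that do not commute with the source}\label{sec-coh}

When the optimal ensemble does not commute with $\rho$, our code balances two
losses. A sharp reading of $\ln\rho^{\otimes k}$ destroys coherence that the
distortion observable rewards, and a blurred reading wastes rate. One might hope to
avoid this conflict by carrying the reading forward coherently in the memory. We
now show, for two families of problems, that no use of the memory improves the
order. Let $\cD(V)=(\Tr V)I/d_A-V$ be the generator of depolarizing noise.

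\begin{theorem}\label{thm-coh}
In each of the following cases, $\delta_q(D)=\Theta(q^{-2/3})$ as $q\to\infty$.
\begin{enumerate}
\item[(a)] The distortion $D\in(D_{\min},D_{\max})$ is regular and not classical,
and there are a Lindblad generator $\cL$ and Hermitian operators $O_a$ with
\begin{equation}\label{iso}
(\cL+\cD)(\tau_a)=\ii[O_a,\tau_a]\qquad\text{for all active }a .
\end{equation}
If $d_A=|\cX|=2$, these conditions hold at every interior $D$ that is not classical.
\item[(b)] We have $\Delta_a=I-\phi_a$ for distinct pure states $\phi_a$. The source
$\rho$ is a mixture of the $\phi_a$, but not a mixture of only those $\phi_a$ that
commute with $\rho$. The distortion satisfies $0<D<D_0$, where $D_0>0$ depends only
on $\rho$ and the $\phi_a$.
\end{enumerate}
\end{theorem}

Condition (\ref{iso}) asks for a noise process with a depolarizing component that
preserves the spectrum of each $\tau_a$ to first order. Part (b) needs no
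regularity.

The upper bound is Theorem~\ref{thm-main}(a). For the converse, we reveal a random
number of Bob's letters and differentiate an entropy with respect to the noise on
one copy. Both devices come from the study of sparse-graph codes and inference
\cite{Montanari,MMRU}. The exponent comes from combining them with
(\ref{robertson}). For Hermitian operators $O_a$ and a copy $i$ in a window, write
$O^{(i)}=\sum_a\proj a_{X_i}\otimes(O_a)_{R_i}$.

\begin{lemma}\label{lem-unc}
Let $|S|<m\le L/2$, and let $Z$ be either $F\bR$ or $FR_{S^c}$. For $i\notin S$, put
\[
v_i=\Tr\Big\{\omega\ \ii\big[\ln\omega_{X_SZ}-\ln\rho_{R_i},\,O^{(i)}\big]\Big\}.
\]
Then the average of $v_i$ over $i\notin S$ has absolute value at most
$Cm\sqrt{(K+1)/L}$, where $C$ also depends on the $O_a$.
\end{lemma}

\begin{proof}
Adding scalars to the $O_a$ does not change $v_i$, so assume $\Tr\tau_aO_a=0$. Let
$\bar O$ be the average of $O^{(i)}$ over $i\notin S$, and let
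$\Gamma=\ln\omega_{X_SZ}-\ln\omega_Z$. By (\ref{indep}), the average of $v_i$ equals
$\Tr\omega\,\ii[\Gamma,\bar O]$. Since $X_S$ is classical,
$\omega_{X_SZ}\le I_{X_S}\otimes\omega_Z$. Lemma~\ref{lem-var} with $\beta=|\cX|^m$
gives $\Tr\omega\Gamma^2\le Cm^2$.

In the state $\Omega$, given $M$, measuring the $O^{(i)}$ yields independent bounded
variables of mean zero. Hoeffding's inequality gives
$\Tr\Omega\,e^{cL\bar O^2}\le2$. Data processing for this measurement and the
variational formula for classical relative entropy then give
$cL\Tr\omega\bar O^2\le K_2+\ln2$. Now apply (\ref{robertson}).
\end{proof}

In both parts of the proof, we choose a uniformly random ordering $i_1,\dots,i_L$ of
the window and an independent uniform $j\in\{1,\dots,m\}$. We put $i=i_j$ and
$S=\{i_1,\dots,i_{j-1}\}$, and $\E$ denotes the mean over these choices. We shall
show that $|\E v_i|\ge c$ for some $m\le C(K+1)$. Given $S$, the index $i$ is
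uniform in $S^c$, so Lemma~\ref{lem-unc} then yields
\begin{equation}\label{finish}
(K+1)^{3/2}\ge cL^{1/2},\qquad\text{and hence}\qquad K\ge cL^{1/3}\ \text{ for large }L .
\end{equation}
With $L=\Theta(q)$, rule (\ref{rule}) gives the theorem.

\begin{proof}[Proof of Theorem~\ref{thm-coh}(a)]
Take $L=\lceil q/\gamma\rceil$ and $m=\lceil\alpha(K+1)\rceil$, where the constant
$\alpha\ge2/\gamma$ will be fixed below. The constants $c,C$ do not depend on
$\alpha$ until then. Let $B=X_SFR_{i_{j+1}}\cdots R_{i_L}$, restricted to the support
of $\omega_B$. Let $\tilde\omega_{X_iR_iB}$ be obtained from $\omega_{X_iB}$ by
preparing $\tau_{X_i}$ on $R_i$. The quantity
\[
\kappa\equiv D(\omega_{X_iR_iB}\|\tilde\omega_{X_iR_iB})=e_i-H(R_i|X_iB)_\omega
\]
is bounded by a constant and by the term $\kappa_j$ of (\ref{chain}). Thus
$\E\kappa\le K/m\le1/\alpha$.

Apply Lemma~\ref{lem-leak} to $\{i_1,\dots,i_m\}$, and expand the conditional
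entropy by the chain rule. By strong subadditivity, its $j$-th term is at least
$H(X_i|B)$. Hence $\E I(X_i;B)\ge\gamma-K/m\ge\gamma/2$. Because the $\tau_a$ are
linearly independent, a fixed linear map on $R_i$ sends each $\tau_a$ to $\proj a$.
It sends $\tilde\omega_{R_iB}-\tilde\omega_{R_i}\otimes\omega_B$ to
$\omega_{X_iB}-\omega_{X_i}\otimes\omega_B$. The Alicki--Fannes and Pinsker
inequalities therefore give
\[
I(X_i;B)\le C\|\omega_{X_iB}-\omega_{X_i}\otimes\omega_B\|_1^{1/2}
\le C\,I(R_i;B)_{\tilde\omega}^{1/4}.
\]
So $\E I(R_i;B)_{\tilde\omega}\ge c_0$ for some $c_0>0$ that is independent of
$\alpha$.

We now evaluate $v_i$ with $Z=FR_{S^c}$, so that $X_SZ=R_iB$. The $\tau_a$ are
positive definite, so
\[
c\,I\otimes\omega_B\le\tilde\omega_{R_iB}\le I\otimes\omega_B,\qquad
\omega_{R_iB}\le d_A\,I\otimes\omega_B\le C\tilde\omega_{R_iB}.
\]
By operator monotonicity,
$\tilde\Gamma=\ln\tilde\omega_{R_iB}-\ln\tilde\omega_{R_i}-\ln\omega_B$ has norm at
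most $C$. We make four changes in the definition of $v_i$.
\begin{itemize}
\item Replace $\ln\omega_{R_iB}$ by $\ln\tilde\omega_{R_iB}$. The error is
$O(\kappa^{1/4})$, by (\ref{robertson}) and Lemma~\ref{lem-var}.
\item Replace $\ln\rho$ by $\ln\tilde\omega_{R_i}$. The error is $O(\kappa^{1/2})$, by
Pinsker's inequality and because both states are at least $cI$.
\item Subtract $\ln\omega_B$, which commutes with $O^{(i)}$.
\item Replace the state $\omega$ by $\tilde\omega$. The error is $O(\kappa^{1/2})$,
because $\tilde\Gamma$ is bounded.
\end{itemize}
Using cyclicity of the trace and then (\ref{iso}), we obtain
\[
v_i+O(\kappa^{1/4})=\Tr\tilde\Gamma\,\ii[O^{(i)},\tilde\omega_{X_iR_iB}]
=\Tr\tilde\Gamma\,(\cL+\cD)(\tilde\omega_{R_iB}),
\]
where $\cL$ and $\cD$ act on $R_i$. For a generator $\mathcal G$ on $R_i$, the number
$\Tr\tilde\Gamma\,\mathcal G(\tilde\omega_{R_iB})$ is the derivative at $s=0$ of
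$I(R_i;B)$ in the state $e^{s\mathcal G}(\tilde\omega_{R_iB})$. For $\cL$ it is at most
zero, by data processing. For $\cD$ it is at most $-I(R_i;B)_{\tilde\omega}$, because
$e^{s\cD}$ replaces its input by $I/d_A$ with probability $1-e^{-s}$, and mutual
information is convex in the channel. Therefore
$\E v_i\le-c_0+C\alpha^{-1/4}$. Fix $\alpha$ so that this is at most $-c_0/2$. Then
(\ref{finish}) follows.

It remains to check the conditions when $d_A=|\cX|=2$ and $D$ is not classical. Both
letters are then used and $[\tau_0,\tau_1]\ne0$, so $D$ is regular. The line through
$\tau_0$ and $\tau_1$ meets the Bloch sphere in two pure states $\varphi,\varphi'$,
which are not orthogonal. Write $\tau_a=s_a\varphi+(1-s_a)\varphi'$ with $0<s_a<1$.
Define $J$ by $J|\varphi\rangle=|\varphi\rangle$ and $J|\varphi'\rangle=0$, and let
$\cL_J(V)=JVJ^\dagger-\frac12\{J^\dagger J,V\}$. Then $\cL_J(\varphi')=0$,
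$\Tr\varphi\cL_J(\varphi)=0$ and $\Tr\varphi'\cL_J(\varphi)=\Tr\varphi\varphi'$. Hence
\[
\Tr\tau_a\cL_J(\tau_a)=s_a(1-s_a)\Tr\varphi\varphi'>0\qquad(a=0,1).
\]
So the sum of $\cD$ and a large multiple of $\cL_J$ increases the purity of both
states. Dephasing in the eigenbasis of either state fixes that state and strictly
lowers the purity of the other. Adding suitable multiples of the two dephasing
generators gives an $\cL$ with $\Tr\tau_a(\cL+\cD)(\tau_a)=0$ for both $a$. The
traceless operator $(\cL+\cD)(\tau_a)$ then has zero diagonal in the eigenbasis of
$\tau_a\neq I/2$, so it has the form (\ref{iso}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-coh}(b)]
Here $D_{\min}=0<D_{\max}$. In this proof, the constants implicit in $O(\cdot)$ do not
depend on $D$. Take $L=\lceil q/D\rceil$. By (\ref{goodcodes}) and
Theorem~\ref{thm-main}(a), we have $\bar d\le2D$ for large $q$ and $n$. So at least
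half of the windows satisfy $\frac1L\sum_id_i\le5D$. Consider such a window, and take
$m=\lceil(K+1)/D\rceil$.

We first show that $E_i$ nearly determines $X_i$. Let $\mathcal V$ be the channel that
reads $X_i$ and prepares $\phi_{X_i}$ on a new system. By the gentle measurement lemma,
$\|\omega_{X_iR_iE_i}-\mathcal V(\omega_{X_iE_i})\|_1=O(\sqrt{d_i})$. By
Lemma~\ref{lem-fr}, there is therefore a channel $\mathcal B^{E_i\to E_iR_i}$ with
\[
\|\mathcal B(\omega_{X_iE_i})-\mathcal V(\omega_{X_iE_i})\|_1=O(\varepsilon_i),\qquad
\varepsilon_i^2\equiv D+d_i+I(X_i;R_i|E_i).
\]
The two channels act on different systems. By telescoping, applying each of them $r$
times gives states at distance $O(r\varepsilon_i)$. Finitely many distinct pure states
can be identified from $r$ copies with error exponentially small in $r$. Taking
$r=\lceil\varepsilon_i^{-1/2}\rceil$, we can guess $X_i$ from $E_i$ with error
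$O(\varepsilon_i^{1/2})$. Fano's inequality gives $H(X_i|E_i)=O(\varepsilon_i^{1/4})$.
By (\ref{memory}), the average of $\varepsilon_i^2$ is at most $7D$. The chain rule and
(\ref{record}) now yield
\begin{equation}\label{decod}
\E H(X_i|X_SF\bR)\le\frac Km+\frac1L\sum_iH(X_i|E_i)=O(D^{1/8}).
\end{equation}

Take $O_a=\ii[\phi_a,\ln\rho]$ and $Z=F\bR$. A state commutes with its own logarithm,
so
\[
\Tr\omega\,[\ln\omega_{X_SZ},O^{(i)}]
=\Tr\omega\,[\ln\omega_{X_SZ}-\ln\omega_{X_iX_SZ},O^{(i)}].
\]
Apply (\ref{robertson}), and Lemma~\ref{lem-var} with $V=I_{X_i}\otimes\omega_{X_SZ}$
and $\beta=|\cX|$. The right side is $O\big(H(X_i|X_SZ)^{1/4}\big)$, and its mean is
$O(D^{1/32})$ by (\ref{decod}). The other term of $v_i$ depends only on
$\omega_{X_iR_i}$. Let $\bar p$ be the distribution of Bob's letter at a random copy of
the window. Since $\Tr\phi_a\,\ii[\ln\rho,O_a]=\Tr O_a^2$, we find
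\[
\E v_i=-\sum_a\bar p_a\Tr O_a^2+O(D^{1/32}),\qquad
\sum_a\bar p_a\phi_a=\rho+O(\sqrt D).
\]
By hypothesis, $\sum_a\bar p_a\Tr O_a^2>0$ for every distribution $\bar p$ with
$\sum_a\bar p_a\phi_a=\rho$. By compactness, this sum is at least some $c_1>0$ whenever
$\sum_a\bar p_a\phi_a$ is close enough to $\rho$. Hence there is a $D_0>0$ such that
$\E v_i\le-c_1/2$ for all $D<D_0$, and (\ref{finish}) follows.
\end{proof}

\begin{corollary}\label{cor-tri}
Let $\rho=\sum_ap_a\phi_a$, where all $p_a>0$ and the $\phi_a$ are at least two
rank-one projectors that are linearly independent as operators. Restrict to the
support of $\rho$, and let $\Delta_a=I-\phi_a$. Then, for each sufficiently small $D>0$,
\[
\delta_q(D)=
\begin{cases}
0&\text{if the $\phi_a$ are mutually orthogonal,}\\
\Theta((\ln q)/q)&\text{if they are not, but all commute with $\rho$,}\\
\Theta(q^{-2/3})&\text{if some $\phi_a$ does not commute with $\rho$.}
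\end{cases}
\]
\end{corollary}

\begin{proof}
In the first case, dephasing an ensemble in the basis $\{\phi_a\}$ preserves its
average and its distortion, and does not increase $I(X;R)$. So $D$ is classical, as in
Lemma~4 of Ref.~\cite{DHWW}. In the second case, the same argument with the eigenspaces
of $\rho$ gives an optimal ensemble that commutes with $\rho$. By linear independence,
$\{p_a,\phi_a\}$ is the only ensemble of zero distortion, so the optimal ensembles
converge to it as $D\to0$. For small $D$ they therefore use all the letters, and their
states are linearly independent and do not all commute. Theorem~\ref{thm-main} thus
covers both cases. In the third case, the uniqueness of the weights $p_a$ gives the
hypothesis of Theorem~\ref{thm-coh}(b).
\end{proof}

\noindent\textbf{Example:} The example of Ref.~\cite{DHWW} has
$\rho=\frac12(\proj{+}+\proj0)$, $\Delta_0=I-\proj+$ and $\Delta_1=I-\proj0$, so that
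$D_{\min}=0$ and $D_{\max}=1/4$. The states of a commuting ensemble are diagonal in the
eigenbasis of $\rho$. As observed there, every such ensemble has distortion $1/4$. Hence
no $D\in(0,1/4)$ is classical, and Theorem~\ref{thm-coh}(a) applies on this whole range.
To come within $\delta$ of any interior point of that rate distortion curve,
$\Theta(\delta^{-3/2})$ qubits of memory are necessary and sufficient.

\section{Conclusions and discussions}

At a regular interior distortion, the quantum-to-classical rate distortion function is
either attained without quantum memory or not attained with any finite quantum memory.
In the second case, the memory needed for an excess rate $\delta$ lies between the
orders $\delta^{-1}\ln\delta^{-1}$ and $\delta^{-3/2}$, and both ends occur for qubit
sources. This gives a quantitative form to the conclusion of Ref.~\cite{DHWW} that
collective measurements are needed. In every case where we have determined the order,
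it is achieved by filling the memory, measuring it and starting again. Keeping the
memory coherent between blocks gains at most a constant factor there.

Some questions remain open. We expect the order $q^{-2/3}$ whenever no optimal ensemble
commutes with $\rho$, but we have proved it only for the two families in
Theorem~\ref{thm-coh}. For other regular instances of this kind, our bounds leave a gap
between $(\ln q)/q$ and $q^{-2/3}$. We also do not know whether regularity can be
dropped from Theorem~\ref{thm-main}(b). Finally, the same question can be asked when Bob
has quantum side information, where both parties may need memory. Our proofs rely on the
Gibbs form in Lemma~\ref{lem-gibbs}, and they do not cover that setting.

\end{document}
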